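\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\operatorname{int}}

\title{\textbf{The number of terms in Kolmogorov--Ostrand superpositions with discontinuous outer functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether discontinuous outer functions can reduce the number of terms in
the superposition theorems of Kolmogorov and Ostrand, the inner functions being
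fixed and continuous. Let $X$ be a compact metric space of finite dimension
$n\ge2$. We prove that with Borel outer functions, bounded or not, $2n+1$ terms
are still needed to represent all continuous functions on $X$, even if the terms
carry fixed continuous weights and a countable exceptional set is allowed. For
additive inner functions on a product of compact metric spaces whose dimensions
add up to $M\ge2$, the least number with Borel outer functions is Ostrand's
$2M+1$, even when the product has dimension less than $M$. Beyond Borel functions
the answer changes. With fixed continuous weights and Lebesgue measurable, or
arbitrary, outer functions, the least number of terms is exactly $n+1$. Without
weights and with arbitrary outer functions, $2n$ terms suffice if
$\dim(X\times X)<2n$, and Kolmogorov's formula with $2n$ terms represents every
function on $\R^n$ outside a fixed countable set. Whether this countable set can
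be removed is left open.
\end{abstract}

\section{Introduction}

A neural network on a non-Euclidean space $X$ receives its input through
real-valued feature maps. In the framework of Ismailov \cite{Ism26}, a shallow
network built on features $f_1,\dots,f_k\in C(X)$ computes a function of the form
$\sum_i u_i\circ f_i$, and the number of features also enters the width bounds for
deep networks. It is therefore natural to ask how many features a given space
requires.

The features used in \cite{Ism26} come from Ostrand's extension \cite{Ost} of the
Kolmogorov superposition theorem \cite{Kol}. Let $X=X_1\times\dots\times X_s$ be a
product of compact metric spaces, and suppose that $M=\sum_p\dim X_p$ is finite.
Ostrand's theorem provides functions $\psi_{pq}\in C(X_p)$ such that every
$g\in C(X)$ can be written as
\begin{equation}
g(x)=\sum_{q=1}^{2M+1}u_q\Bigl(\sum_{p=1}^{s}\psi_{pq}(x_p)\Bigr),
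\qquad u_q\in C(\R).
\label{eq:ostrand}
\end{equation}
With a single factor, it shows that $2n+1$ features suffice on every compact
metric space of dimension $n$. Sternfeld \cite{St} proved that for $n\ge2$ no such
space admits fewer, as long as the outer functions $u_q$ are continuous.

\medskip
\noindent
\textbf{From continuous to discontinuous outer functions.}
Activation functions need not be continuous, and with discontinuous outer
functions the formula \eqref{eq:ostrand} represents all functions on $X$
\cite{Ism08}. This led Ismailov to ask whether the number $2n+1$ can be reduced,
on $\R^n$ or at least on the cube, when the features remain continuous and the
outer functions are unrestricted \cite[Chapter~4]{IsmBook}. We study this question
on all compact metric spaces. As in the classical theory of Vitushkin and Henkin
\cite{VH}, we also allow each term to be multiplied by a fixed continuous weight.

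\begin{definition}[Superposition scheme]
A \emph{scheme with $k$ terms} on $X$ consists of \emph{features}
$f_1,\dots,f_k\in C(X)$ and \emph{weights} $w_1,\dots,w_k\in C(X)$. It
\emph{represents} a function $g:X\to\R$ if there are \emph{outer functions}
$u_i:\R\to\R$ such that
\begin{equation}
g(x)=\sum_{i=1}^{k}w_i(x)\,u_i\bigl(f_i(x)\bigr)
\label{eq:rep}
\end{equation}
for all $x\in X$. The scheme is \emph{unweighted} if every $w_i$ equals $1$.
\end{definition}

Only the outer functions may depend on $g$. In network terms, the weight $w_i$ is
a fixed multiplicative gate on the $i$th unit.

\medskip
\noindent
\textbf{Aim of the paper.}
We seek the least number of terms of a scheme that represents every continuous
function. For a compact metric space $X$ of finite dimension $n\ge2$ we prove the
following.
\begin{itemize}
\item With Borel outer functions the least number is $2n+1$, with or without
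weights. A scheme with at most $2n$ terms represents only a meager subset of
$C(X)$, even if \eqref{eq:rep} may fail on a countable set
(Theorem~\ref{thm:borel}).
\item If $X$ is a product and the features are additive, as in
\eqref{eq:ostrand}, then the least number with Borel outer functions is $2M+1$
(Theorem~\ref{thm:product}).
\item With weights and Lebesgue measurable outer functions the least number is
$n+1$. Arbitrary outer functions give no further reduction
(Theorem~\ref{thm:weighted}).
\item Without weights and with arbitrary outer functions, $2n$ generic features
suffice if and only if $\dim(X\times X)<2n$ (Theorem~\ref{thm:exceptional}).
\end{itemize}
We also show that Kolmogorov's formula with $2n$ terms, smooth inner functions and
arbitrary outer functions represents every function on $\R^n$ outside a fixed
countable set (Theorem~\ref{thm:cube}).

Thus Ismailov's question has a negative answer for Borel outer functions. It has a
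positive answer for arbitrary outer functions if weights or a countable
exceptional set are admitted. We do not settle it in its literal form, which
concerns the whole cube, no weights and arbitrary outer functions.

\medskip
\noindent
\textbf{Related literature.}
The closest earlier result is Sternfeld's theorem \cite{St}, for which Levin
\cite{Lev} gave a shorter proof. We take from these papers the basic strategy:
find coordinate projections whose images have interior points, and use them to
build finitely supported measures with small marginals. Such measures rule out
bounded outer functions. They do not rule out unbounded ones, since a single large
value of $u_i$ can compensate for a small marginal, and
Theorem~\ref{thm:exceptional} shows that the conclusion can really fail. The new
ingredient is a construction of these measures inside an arbitrary comeager subset
of a suitable compact set. We do not use Sternfeld's theorem, which is recovered
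as a special case.

Vitushkin and Henkin \cite{VH} obtained negative results for weighted
superpositions with continuously differentiable features. If the features may be
discontinuous, then one term is enough; see \cite{SH}. For unrestricted outer
functions, Ismailov \cite{Ism08} showed that all functions are representable
exactly when there are no \emph{cycles}, that is, no nonzero finitely supported
measures with zero marginals. Lemma~\ref{lem:linear} is the weighted form of this
criterion. Discontinuous versions of Kolmogorov's theorem are studied further in
\cite{Ism23,Dzh}. Our use of generic features follows the category approach of
Kahane \cite{Kah}, and Theorem~\ref{thm:exceptional} builds on the embedding
theorem of Krasinkiewicz, Spie\.z, and Dranishnikov, Repov\v{s} and
\v{S}\v{c}epin \cite{Kra,Sp1,Sp2,DRS}.

\section{Borel outer functions}

In this section we prove that Borel outer functions do not reduce the number of
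terms.

A \emph{compactum} is a nonempty compact metric space, and $\dim$ denotes covering
dimension. All measures in this paper are signed and finitely supported. We write
$\|\mu\|$ for the total variation of $\mu$ and $f_*\mu$ for its image under $f$.
For functions $h_1,\dots,h_s$ and $I\subset\{1,\dots,s\}$, we write
$h_I=(h_i)_{i\in I}$.

We use the following classical facts; see \cite{Eng}, and \cite{Hur} for (D5).
\begin{itemize}
\item[(D1)] If a continuous map $F$ on a compactum $X$ has countable fibers, then
$\dim F(X)\ge\dim X$.
\item[(D2)] A compactum of finite dimension $d\ge1$ contains a $d$-dimensional
\emph{Cantor manifold}, that is, a continuum of dimension $d$ which is not
disconnected by any closed set of dimension at most $d-2$. Every nonempty open
subset of such a continuum contains a compact set of dimension $d$. If $h$ is a
continuous function on it and $\min h<t<\max h$, then $\{h=t\}$ is a compactum of
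dimension at least $d-1$.
\item[(D3)] An $n$-dimensional subset of $\R^n$ has interior points.
\item[(D4)] If $X$ is a compactum with $\dim X\le n\le r$, then every continuous
map $X\to\R^r$ is a uniform limit of continuous maps whose images lie in finite
unions of affine $n$-planes.
\item[(D5)] If $A$ and $B$ are compacta and $\dim B=1$, then
$\dim(A\times B)=\dim A+1$.
\end{itemize}
We also use two facts about category in compacta \cite{Kech}. A nonmeager Borel
set is comeager in some nonempty open set. If $G$ is comeager in $A\times B$, then
the points of $A$ over which the section of $G$ is comeager in $B$ form a comeager
set (the Kuratowski--Ulam theorem).

\subsection{Entangled sets}

We first isolate the obstruction to Borel representation.

\begin{definition}[Entangled set]
Let $f_1,\dots,f_k\in C(X)$. A compactum $Y\subset X$ without isolated points is
\emph{entangled} by these functions if the following holds. For every nonempty
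relatively open $U\subset Y$, every set $G$ comeager in $Y$, and every
$\varepsilon>0$, there is a measure $\mu\ne0$ supported in $U\cap G$ such that
\begin{equation}
\|(f_i)_*\mu\|\le\varepsilon\|\mu\|,\qquad i=1,\dots,k.
\label{eq:small}
\end{equation}
\end{definition}

\begin{proposition}[Obstruction to Borel representation]
\label{prop:obstruction}
Suppose that the features of a scheme on a compactum $X$ entangle a set
$Y\subset X$. Let $\mathcal B$ be the set of all $g\in C(X)$ that satisfy
\eqref{eq:rep} outside some countable set, with Borel outer functions. Then
$\mathcal B$ is meager in $C(X)$.
\end{proposition}

\begin{proof}
Fix a countable base of nonempty open subsets of $Y$. Let $g\in\mathcal B$, with
outer functions $u_i^g$. The Borel sets
$\{y\in Y:\max_i|u_i^g(f_i(y))|\le R\}$, $R\in\mathbb N$, cover $Y$, so one of them
is comeager in a basic open set $U$. Countable sets are meager in $Y$. Hence there
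is a comeager set $G_g\subset Y$ such that \eqref{eq:rep} and the bounds
$|u_i^g\circ f_i|\le R$ hold on $U\cap G_g$.

Suppose that $\mathcal B$ is not meager. There are countably many pairs $(U,R)$,
so one pair serves for a set of functions that is dense in a ball of $C(X)$, say
of radius $\rho$. Choose a countable subset $\mathcal D$ of these functions that
is still dense in the ball, and put $G=\bigcap_{g\in\mathcal D}G_g$.

Let $\varepsilon>0$ and $y_0\in U$. Choose a neighborhood $U'\subset U$ of $y_0$ on
which $|w_i-w_i(y_0)|\le\varepsilon$ for all $i$, and a measure $\mu\ne0$ on
$U'\cap G$ satisfying \eqref{eq:small}. For $g\in\mathcal D$ we obtain
\[
\Bigl|\int g\,d\mu\Bigr|
\le\sum_{i=1}^k\Bigl(|w_i(y_0)|\,R\,\|(f_i)_*\mu\|+\varepsilon R\|\mu\|\Bigr)
\le C\varepsilon\|\mu\|,
\]
where $C=R\sum_i(\|w_i\|_\infty+1)$. By density this holds for all $g$ in the
ball. Subtracting the center and taking the supremum over the ball, we get
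$\rho\|\mu\|\le2C\varepsilon\|\mu\|$. This is false for small $\varepsilon$.
\end{proof}

\subsection{A layered construction}

The next step is a sufficient condition for entanglement.

\begin{definition}[Free index set]
Let $Y$ be a compactum and $h_1,\dots,h_s\in C(Y)$. A set
$I\subset\{1,\dots,s\}$ is \emph{free} if $\overline{h_I(W)}$ has interior points
in $\R^I$ for every nonempty open $W\subset Y$.
\end{definition}

Subsets of free sets are free. If $I$ is free, then the preimage under $h_I$ of a
closed nowhere dense set is nowhere dense.

\begin{proposition}[Balanced free sets]
\label{prop:layers}
Let $I_1,\dots,I_m$ be free sets, not necessarily distinct, each with at least two
elements. Suppose that every index $i\in\{1,\dots,s\}$ belongs to exactly $m/2$ of
them. Then $Y$ is entangled by $h_1,\dots,h_s$.
\end{proposition}

\begin{proof}
Every singleton is free. Hence no $h_i$ is constant on a nonempty open set, and
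$Y$ has no isolated points. Fix a nonempty open $U\subset Y$, a comeager set $G$,
and an integer $L\ge2$. We construct $L$ layers of points, with alternating signs,
so that each point shares its values with indices in one of the sets $I_a$ with
the previous layer, and its other values with the next layer.

\smallskip
\noindent\emph{Step 1: the pattern of shared values.}
We use a version of the butterfly network. A \emph{vertex of layer $l$} is a
triple $v=(l,a,\xi)$, where $1\le l\le L$, $1\le a\le m$, and $\xi$ is an
$L\times s$ matrix over $\mathbb Z/2$. Put $I(v)=I_a$. All layers have the same
number $S$ of vertices.

For each $i$, fix a bijection $\tau_i:\{a:i\in I_a\}\to\{a:i\notin I_a\}$. For
$l\ge2$ and $i\in I(v)$, define the \emph{$i$th parent} of $v$ by
\[
v_i=(l-1,\ \tau_i(a),\ \xi+E_{li}),
\]
where $E_{li}$ is the matrix unit. For fixed $l$ and $i$, the map $v\mapsto v_i$
is a bijection from the vertices of layer $l$ whose index set contains $i$ onto
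the vertices of layer $l-1$ whose index set does not.

Let $A(v)$ consist of $v$ and all its ancestors. If $v'$ lies in a layer below
$l$, then the $l$th row of the matrix is constant on $A(v')$. For $v$ in layer $l$
this has two consequences:
\begin{itemize}
\item[(a)] the sets $A(v_i)$, $i\in I(v)$, are pairwise disjoint;
\item[(b)] if $v'$ lies in a layer below $l$, then $A(v')$ meets at most one of
them.
\end{itemize}

\smallskip
\noindent\emph{Step 2: admissible assignments.}
Assign a nonempty open set $U_v\subset U$ to each vertex. Call the assignment
\emph{admissible} if
\begin{equation}
\prod_{i\in I(v)}h_i(U_{v_i})\subset\overline{h_{I(v)}(U_v)}
\label{eq:adm}
\end{equation}
for all $v$ outside the first layer.

Admissible assignments exist. Indeed, choose $y_0\in U$ outside the nowhere dense
sets $h_{I_a}^{-1}\bigl(\partial\,\overline{h_{I_a}(W)}\bigr)$, where $1\le a\le m$
and $W$ runs through a countable base. Then
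$h_{I_a}(y_0)\in\Int\overline{h_{I_a}(W)}$ for every neighborhood $W$ of $y_0$.
Starting from $W_L=U$, we can therefore choose open neighborhoods
$W_L\supset\dots\supset W_1$ of $y_0$ such that
$\prod_{i\in I_a}h_i(W_{l-1})\subset\overline{h_{I_a}(W_l)}$ for all $a$ and $l$.
Assign $W_l$ to every vertex of layer $l$.

A \emph{refinement} of an admissible assignment is an admissible assignment
$(U'_v)$ with $U'_v\subset U_v$ for all $v$. Note that shrinking $U_v$ can violate
\eqref{eq:adm} only at $v$ itself. Also, condition \eqref{eq:adm} at a vertex of
$A(v)$ involves only vertices of $A(v)$. Hence refinements that change only
pairwise disjoint sets of the form $A(v)$ can be performed simultaneously.

\smallskip
\noindent\emph{Step 3: refinement at one vertex.}
We claim that, for a given admissible assignment, every vertex $v$ has a nonempty
open set $R_v\subset U_v$ with the following property: for every nonempty open
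$W\subset R_v$ there is a refinement which changes only $A(v)$ and has $U'_v=W$.

In the first layer take $R_v=U_v$. Let $v$ lie in a higher layer, put $I=I(v)$, and
assume the claim for the parents of $v$. The open set
\[
O=\prod_{i\in I}\Int\overline{h_i(R_{v_i})}
\]
is nonempty, and by \eqref{eq:adm} it lies in $\overline{h_I(U_v)}$. Thus
$R_v=U_v\cap h_I^{-1}(O)$ is nonempty.

Let $W\subset R_v$ be nonempty and open. The set $\Int\overline{h_I(W)}$ is
nonempty and lies in $\overline O$, so its intersection with $O$ contains a product
$\prod_{i\in I}J_i$ of nonempty open intervals. Each set
$R_{v_i}\cap h_i^{-1}(J_i)$ is nonempty. By the induction hypothesis and (a), there
is a refinement that assigns these sets to the parents $v_i$ and changes only
$\bigcup_iA(v_i)$. Since $\prod_iJ_i\subset\overline{h_I(W)}$, we may then replace
$U_v$ by $W$. This proves the claim.

\smallskip
\noindent\emph{Step 4: separation of the layers.}
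Let $v'$ lie in a lower layer than $v$. By (b) and the assumption $|I(v)|\ge2$,
there is $i\in I(v)$ with $A(v_i)\cap A(v')=\emptyset$. Since $h_i$ is not constant
on $R_{v_i}$, there are nonempty open sets $W\subset R_{v_i}$ and
$W'\subset R_{v'}$ with disjoint images under $h_i$. Applying Step~3 at $v_i$ and
$v'$ simultaneously, we arrange that
\begin{equation}
h_i(U_{v_i})\cap h_i(U_{v'})=\emptyset.
\label{eq:sep}
\end{equation}
We do this for each of the finitely many pairs $(v,v')$ in turn. Later refinements
preserve \eqref{eq:sep}.

\smallskip
\noindent\emph{Step 5: passage to the limit.}
Choose dense open sets $G_1,G_2,\dots$ whose intersection lies in $G$. In round
$r=1,2,\dots$, apply Step~3 at every vertex in turn, with a set $W$ of diameter less
than $1/r$ whose closure lies in $R_v\cap G_r$. The successive sets assigned to $v$
have exactly one common point $y_v$, and $y_v\in U\cap G$. Condition \eqref{eq:adm}
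gives in the limit
\begin{equation}
h_i(y_v)=h_i(y_{v_i}),\qquad i\in I(v).
\label{eq:match}
\end{equation}
By \eqref{eq:sep} and \eqref{eq:match}, points of different layers are distinct.

Put $\mu=\sum_v(-1)^{l(v)}\delta_{y_v}$, where $l(v)$ is the layer of $v$. Then
$\|\mu\|=LS$. In $(h_i)_*\mu$, the term of $v$ cancels the term of $v_i$. Only $S/2$
terms of the first layer and $S/2$ terms of the last layer remain. Hence
$\|(h_i)_*\mu\|\le S=\|\mu\|/L$, and $L$ was arbitrary.
\end{proof}

\subsection{Dimension and free sets}

We now produce free sets from a bound on the dimension. Below, $\R^\emptyset$ is
a single point.

\begin{lemma}
\label{lem:slices}
Let $K$ be a compactum and $h_1,\dots,h_s\in C(K)$.

\smallskip\noindent
\textnormal{(i)} Let $T\subset\R$ be nonmeager. Suppose that for every $t\in T$
there is $I_t\subset\{2,\dots,s\}$ such that $h_{I_t}(\{h_1=t\})$ has interior
points. Then $h_{\{1\}\cup I_t}(K)$ has interior points for some $t\in T$.

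\smallskip\noindent
\textnormal{(ii)} Suppose that, for $0\le j\le s$, every compact subset of $K$ on
which $h_1,\dots,h_j$ are constant has dimension at most $(s-j)/2$. Then for every
integer $e$ with $0\le e\le\dim K$ there is a set $I$ of $e$ indices such that
$h_I(K)$ has interior points and
\[
|I\cap\{j+1,\dots,s\}|\le(s-j)/2,\qquad 0\le j\le s.
\]
\end{lemma}

\begin{proof}
(i) For each $t\in T$ choose an open box with rational vertices in
$h_{I_t}(\{h_1=t\})$. One index set $I$ and one box $B$ occur for a set of values
$t$ that is dense in an interval $J$. The set $h_{\{1\}\cup I}(K)$ is closed, so it
contains $J\times B$.

(ii) The hypothesis with $j=0$ gives $e\le\dim K\le s/2$, which is the required
inequality for $j=0$. If $e=0$, take $I=\emptyset$; this covers $s=0$. For $e\ge1$
we use induction on $s$. By (D2) we may replace $K$ by a Cantor manifold of the
same dimension. If $h_1$ is constant, apply the induction hypothesis to $K$,
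$h_2,\dots,h_s$ and $e$. Otherwise apply it to $\{h_1=t\}$, $h_2,\dots,h_s$ and
$e-1$, for each $t$ with $\min h_1<t<\max h_1$, and use (i).
\end{proof}

\begin{proposition}[Existence of entangled sets]
\label{prop:exist}
Let $X$ be a compactum with $\dim X\ge n\ge2$. Then any functions
$f_1,\dots,f_k\in C(X)$ with $k\le2n$ entangle some subset of $X$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to coordinate functions.}
Put $F=(f_1,\dots,f_k)$. If a fiber of $F$ is uncountable, it contains a Cantor
set, and the measures $\delta_y-\delta_{y'}$ show that this set is entangled.
Otherwise $\dim F(X)\ge n$ by (D1).

Suppose that $Y'\subset F(X)$ is entangled by the coordinates of $\R^k$. Let $Y$ be
a minimal closed subset of $X$ with $F(Y)=Y'$. For every nonempty open $U\subset Y$,
minimality shows that the open set $U'=Y'\setminus F(Y\setminus U)$ is nonempty. In
particular, $Y$ has no isolated points. If $N\subset Y$ is closed and $F(N)$
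contains a nonempty open subset $V$ of $Y'$, then $N\cup(Y\setminus F^{-1}(V))$ is
mapped onto $Y'$, and so $N\supset Y\cap F^{-1}(V)$. Hence $F$ maps meager subsets
of $Y$ to meager subsets of $Y'$. Given a comeager $G\subset Y$, we can thus choose
the required measure on $U'\setminus F(Y\setminus G)$ and lift its atoms to
$U\cap G$. So $Y$ is entangled.

We may therefore assume that $X\subset\R^k$ and that the $f_i$ are the coordinates.

\smallskip
\noindent\emph{Step 2: segments.}
Call a line \emph{exceptional} if it is parallel to a coordinate axis and contains
a nondegenerate segment lying in $X$. Suppose that there are uncountably many such
lines. After a permutation of the coordinates, there is an interval $J$ with
rational endpoints for which the closed set
$\{c\in\R^{k-1}:\{c\}\times J\subset X\}$ is uncountable. Let $C$ be a Cantor subset
of it. By the Kuratowski--Ulam theorem, every set that is comeager in a nonempty
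open subset of $C\times J$ contains four points $\{c,c'\}\times\{t,t'\}$. The
measure $(\delta_c-\delta_{c'})\otimes(\delta_t-\delta_{t'})$ has zero marginals, so
$C\times J$ is entangled. From now on we assume that there are only countably many
exceptional lines.

\smallskip
\noindent\emph{Step 3: a minimal subset.}
For a compactum $K\subset X$, let $\nu(K)$ be the number of coordinates that are
not constant on $K$. Call $K$ \emph{crowded} if $\dim K\ge2$ and $\nu(K)\le2\dim K$.
The space $X$ is crowded. Choose a crowded $K$ with the least $\nu(K)$, and put
$d=\dim K$. Every $d$-dimensional compact subset of $K$ is crowded, and so has the
same nonconstant coordinates as $K$. In particular, we may assume that $K$ is a
Cantor manifold. List all its nonconstant coordinates, with repetitions if
necessary, as $h_1,\dots,h_{2d}$.

We claim that, for every ordering of this list and every nonempty open
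$U\subset K$, there is a set $I$ of $d$ indices such that $h_I(U)$ has interior
points and
\begin{equation}
|I\cap\{1,\dots,j\}|\ge j/2,\qquad 1\le j\le2d.
\label{eq:ballot}
\end{equation}

Take a $d$-dimensional Cantor manifold $K'\subset U$. Then $h_1(K')$ is a
nondegenerate interval. Let $T$ be the set of its interior points $t$ such that no
exceptional line lies in the hyperplane $\{h_1=t\}$. Only countably many points are
excluded, so $T$ is nonmeager. For $t\in T$, the set $K_t=K'\cap\{h_1=t\}$ has
dimension at least $d-1$.

Let $1\le j\le 2d$, and let $Z\subset K_t$ be a compactum on which $h_1,\dots,h_j$
are constant. Then $\nu(Z)\le2d-j$ and $\nu(Z)<\nu(K)$. If $\dim Z\ge2$, then
$2\dim Z<\nu(Z)$, because $Z$ is not crowded. If $\dim Z=1$, then $\nu(Z)\ge2$,
because $Z$ does not lie on an exceptional line. In all cases $\dim Z\le(2d-j)/2$.

Thus Lemma~\ref{lem:slices}(ii) applies to $K_t$, $h_2,\dots,h_{2d}$ and $e=d-1$.
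Part (i) then gives a set $I$ of $d$ indices such that $h_I(K')$ has interior points
and $|I\cap\{j+1,\dots,2d\}|\le(2d-j)/2$ for $1\le j\le2d$. This is
\eqref{eq:ballot}.

\smallskip
\noindent\emph{Step 4: balancing.}
For a nonempty open $U\subset K$, let $\mathcal F(U)$ be the family of $d$-element
sets $I$ such that $\overline{h_I(U)}$ has interior points. Choose $U_0$ for which
$\mathcal F=\mathcal F(U_0)$ has the least cardinality. Then
$\mathcal F(U)=\mathcal F$ for all nonempty open $U\subset U_0$, so every member of
$\mathcal F$ is free on $Y=\overline{U_0}$.

The vector $(\frac12,\dots,\frac12)$ lies in the convex hull of the indicator
vectors of the members of $\mathcal F$. Otherwise there would be $c\in\R^{2d}$ with
$\sum_{i\in I}c_i<\frac12\sum_ic_i$ for all $I\in\mathcal F$. Order the indices so
that $c_1\ge\dots\ge c_{2d}$, and take $I\in\mathcal F$ satisfying
\eqref{eq:ballot}. Summation by parts gives the contradiction
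\[
\sum_{i\in I}c_i-\frac12\sum_{i=1}^{2d}c_i
=\sum_{j=1}^{2d-1}(c_j-c_{j+1})\Bigl(|I\cap\{1,\dots,j\}|-\frac j2\Bigr)\ge0.
\]
All these vectors are rational, so the convex combination can be taken with
rational coefficients. Clearing denominators, we obtain sets
$I_1,\dots,I_m\in\mathcal F$ such that each index lies in exactly $m/2$ of them.
Since $d\ge2$, Proposition~\ref{prop:layers} shows that $Y$ is entangled by
$h_1,\dots,h_{2d}$. Every other coordinate $f$ is constant on $Y$, and so
$\|f_*\mu\|=|\mu(Y)|\le\|(h_1)_*\mu\|$ for all measures $\mu$ on $Y$. Hence $Y$ is
entangled by all the coordinates.
\end{proof}

\subsection{The least number of terms}

We can now state the main result of this section.

\begin{theorem}[Borel outer functions]
\label{thm:borel}
Let $X$ be a compactum with $\dim X\ge n\ge2$, and fix a scheme on $X$ with at most
$2n$ terms. Then the functions $g\in C(X)$ that satisfy \eqref{eq:rep} outside some
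countable set, with Borel outer functions, form a meager subset of $C(X)$.

Consequently, if $\dim X=n$, then the least number of terms of a scheme that
represents all of $C(X)$ with Borel outer functions is $2n+1$, with or without
weights.
\end{theorem}

\begin{proof}
The first assertion follows from Propositions~\ref{prop:exist}
and~\ref{prop:obstruction}. Ostrand's theorem with one factor provides an
unweighted scheme with $2n+1$ terms.
\end{proof}

The dimension of a product can be smaller than the sum $M$ of the dimensions of its
factors. In that case neither Sternfeld's theorem nor Theorem~\ref{thm:borel} shows
that \eqref{eq:ostrand} is optimal. It is optimal nevertheless.

\begin{theorem}[Optimality of Ostrand's number]
\label{thm:product}
Let $X=X_1\times\dots\times X_s$ be a product of compacta with
$2\le M=\sum_p\dim X_p<\infty$. Fix a scheme on $X$ with at most $2M$ terms whose
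features are additive:
\[
f_q(x)=\sum_{p=1}^s\psi_{pq}(x_p),\qquad\psi_{pq}\in C(X_p).
\]
Then the functions $g\in C(X)$ that satisfy \eqref{eq:rep} outside some countable
set, with Borel outer functions, form a meager subset of $C(X)$. Hence the number
$2M+1$ in \eqref{eq:ostrand} cannot be reduced for any such product.
\end{theorem}

\begin{proof}
Choose a factor of the largest dimension, and merge with it all other factors of
dimension at most $1$. The features remain additive, and $M$ does not decrease, by
(D5). We may therefore assume that $\dim X_p\ge2$ for all $p$. Adding zero features,
we may also assume that there are exactly $2M$ terms.

Split the indices $q$ into groups $\Lambda_p$ with $|\Lambda_p|=2\dim X_p$. By
Proposition~\ref{prop:exist}, the functions $\psi_{pq}$, $q\in\Lambda_p$, entangle
a set $Y_p\subset X_p$. By Proposition~\ref{prop:obstruction}, it suffices to show
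that the features entangle $Y=\prod_pY_p$.

Let $G$ be comeager in $Y$, let $U_p\subset Y_p$ be nonempty and open, and let
$\varepsilon>0$. We successively choose measures $\mu_p\ne0$ on $U_p$ with
\[
\|(\psi_{pq})_*\mu_p\|\le\varepsilon\|\mu_p\|,\qquad q\in\Lambda_p.
\]
By the Kuratowski--Ulam theorem, we can choose $\mu_1$ so that the section of $G$
over each of its atoms is comeager. We intersect these finitely many sections and
continue with $\mu_2$, and so on. Then $\mu=\mu_1\otimes\dots\otimes\mu_s$ is
supported in $G\cap\prod_pU_p$, and $\|\mu\|=\prod_p\|\mu_p\|$. The measure
$(f_q)_*\mu$ is the convolution of the measures $(\psi_{pq})_*\mu_p$. Since $q$
belongs to one of the groups, its norm is at most $\varepsilon\|\mu\|$.
\end{proof}

\begin{remark}
Two Pontryagin surfaces for different primes are two-dimensional, while their
product is three-dimensional; see \cite{Dra}. On this product, with continuous or
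Borel outer functions, the least number of general features is $7$ and the least
number of additive features is $9$.
\end{remark}

\section{Outer functions beyond the Borel class}

In this section we show that the number of terms does drop when the outer functions
are not required to be Borel. A property is called \emph{generic} if it holds on a
comeager set.

\subsection{Linear independence and general position}

We need two elementary lemmas. The first one is where the axiom of choice produces
the outer functions.

\begin{lemma}
\label{lem:linear}
Fix a scheme on $X$, and sets $X_0\subset X$ and $D\subset\R$. Suppose that there is
no measure $\mu\ne0$ on $X_0$ for which all the measures $(f_i)_*(w_i\mu)$ have zero
restriction to $D$. Then every $g:X_0\to\R$ satisfies \eqref{eq:rep} on $X_0$ with
outer functions that vanish outside $D$.
\end{lemma}

\begin{proof}
In the vector space with basis $e_{i,t}$, where $1\le i\le k$ and $t\in D$, put
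\[
v_x=\sum_{i:\,f_i(x)\in D}w_i(x)\,e_{i,f_i(x)}.
\]
The hypothesis says that the family $(v_x)_{x\in X_0}$ is linearly independent.
Hence there is a linear functional $\ell$ with $\ell(v_x)=g(x)$ for all $x\in X_0$.
Put $u_i(t)=\ell(e_{i,t})$ for $t\in D$, and $u_i(t)=0$ otherwise.
\end{proof}

We say that a map $H:X\to\R^r$ \emph{avoids} a set $Z\subset(\R^r)^N$ if
$(H(x_1),\dots,H(x_N))\notin Z$ whenever $x_1,\dots,x_N$ are distinct.

\begin{lemma}
\label{lem:generic}
Let $X$ be a compactum with $\dim X\le n<r$. If $Z\subset(\R^r)^N$ is
$\sigma$-compact and has Hausdorff dimension less than $(r-n)N$, then a generic map
$H\in C(X;\R^r)$ avoids $Z$.
\end{lemma}

\begin{proof}
By taking countable intersections, it suffices to treat a compact $Z$ and to
restrict the points $x_a$ to fixed disjoint closed sets $K_1,\dots,K_N$. The
condition $Z\cap\prod_aH(K_a)=\emptyset$ is open. To see that it is dense, we may
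assume by (D4) that $\prod_aH(K_a)$ lies in a finite union $P$ of affine
$nN$-planes. The set $Z-P$ has Hausdorff dimension less than $rN$. Hence there are
arbitrarily small vectors $(b_1,\dots,b_N)\notin Z-P$. It remains to add to $H$ a
small continuous map that equals $b_a$ on $K_a$.
\end{proof}

\subsection{Weighted superpositions}

Weights made no difference in Theorem~\ref{thm:borel}. For Lebesgue measurable
outer functions, weighted schemes need only about half as many terms.

\begin{theorem}[Lebesgue measurable outer functions]
\label{thm:weighted}
Let $X$ be a compactum of finite dimension $n\ge2$.

\smallskip\noindent
\textnormal{(i)} A generic scheme with $n+1$ terms represents every function
$g:X\to\R$ with outer functions that vanish almost everywhere, and so are Lebesgue
measurable. In particular, such a scheme exists with weights arbitrarily close
to~$1$.

\smallskip\noindent
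\textnormal{(ii)} No scheme with at most $n$ terms represents all of $C(X)$, even
with arbitrary outer functions.
\end{theorem}

\begin{proof}
(i) Put $k=n+1$, and regard a scheme as a map $H=(f,w)\in C(X;\R^{2k})$. Let
$D\subset\R$ be a dense $G_\delta$ set of measure zero. Its complement is an
increasing union of compact nowhere dense sets $C_j$.

For a compact $C\subset\R$ and $N\ge1$, let $Z_N(C)\subset(\R^{2k})^N$ be the set of
all arrays $(t_{ai},w_{ai})_{a\le N,\,i\le k}$ for which there are nonzero numbers
$\lambda_1=1,\lambda_2,\dots,\lambda_N$ such that each of the measures
\[
\sum_{a=1}^N\lambda_aw_{ai}\,\delta_{t_{ai}},\qquad i=1,\dots,k,
\]
is supported in $C$. By Lemma~\ref{lem:linear}, it suffices to show that a generic
$H$ avoids $Z_N(C_j)$ for all $N$ and $j$.

Suppose first that $C$ has box dimension zero. For each $i$, group the indices $a$
into blocks according to the value of $t_{ai}$. On a block $B$, either the common
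value lies in $C$, or $\sum_{a\in B}\lambda_aw_{ai}=0$. In the first case the block
is described by $|B|$ weights and a point of $C$. In the second case, given
$\lambda$, it is described by $|B|-1$ weights and one real value. Hence $Z_N(C)$ is
covered by finitely many smooth images of sets of the form
$(\R\setminus\{0\})^{N-1}\times\R^{kN}\times C^b$. Their union is $\sigma$-compact
and has Hausdorff dimension at most
\[
(k+1)N-1<(2k-n)N.
\]
So Lemma~\ref{lem:generic} applies.

In general, $C_j$ lies in a Cantor set, so there is a homeomorphism $\theta$ of
$\R$ such that $\theta(C_j)$ has box dimension zero. The map $(f,w)$ avoids
$Z_N(C_j)$ if and only if $(\theta\circ f_1,\dots,\theta\circ f_k,w)$ avoids
$Z_N(\theta(C_j))$. This substitution is a homeomorphism of $C(X;\R^{2k})$, so it
preserves genericity.

\smallskip
(ii) Let $k\le n$ and $F=(f_1,\dots,f_k)$. On a finite set $E\subset X$, the
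represented functions form a linear space of dimension at most $\sum_i|f_i(E)|$.
It suffices to find $E$ for which this number is less than $|E|$. If a fiber of $F$
is infinite, take $k+1$ of its points. Otherwise (D1) and (D3) show that $k=n$ and
that $F(X)$ contains a grid with three values in each coordinate. Choose one
preimage of each grid point. Then $|E|=3^n>3n=\sum_i|f_i(E)|$.
\end{proof}

\subsection{\texorpdfstring{Unweighted superpositions with $2n$ terms}{Unweighted superpositions with 2n terms}}

Without weights, we can save one term on certain spaces. Boltyanskii constructed a
two-dimensional compactum whose square is three-dimensional; see \cite{Dra}.
Multiplying it by a cube, we obtain for every $n\ge2$ an $n$-dimensional compactum
$X$ with $\dim(X\times X)<2n$. Such spaces are characterized by the following known
result.

\begin{theorem}[\cite{Kra,Sp1,Sp2,DRS}]
\label{thm:embed}
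Let $X$ be a compactum of finite dimension $n\ge2$. Embeddings are dense in
$C(X;\R^{2n})$ if and only if $\dim(X\times X)<2n$.
\end{theorem}

An embedding has no cycles supported on two points. We show that all cycles can be
removed.

\begin{theorem}[Fewer than $2n+1$ unweighted terms]
\label{thm:exceptional}
Let $X$ be a compactum of finite dimension $n\ge2$. A generic unweighted scheme with
$2n$ terms represents every function $g:X\to\R$, with arbitrary outer functions, if
and only if $\dim(X\times X)<2n$.
\end{theorem}

\begin{proof}
Put $k=2n$ and $F=(f_1,\dots,f_k)$. If all functions are represented, then $F$ is
injective. So necessity follows from Theorem~\ref{thm:embed}.

Assume that $\dim(X\times X)<2n$. Let $\pi=(\pi_1,\dots,\pi_k)$ be partitions of
$\{1,\dots,N\}$ without singleton blocks. Let $Z_\pi\subset(\R^k)^N$ be the space
of all $(y_1,\dots,y_N)$ such that $y_{ai}=y_{bi}$ whenever $a$ and $b$ lie in one
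block of $\pi_i$. Every atom of a cycle shares the value of each $f_i$ with another
atom. By Lemma~\ref{lem:linear} with $D=\R$, it is therefore enough to show that a
generic $F$ avoids every $Z_\pi$.

If some block has more than two elements, then $\dim Z_\pi<kN/2=(k-n)N$, and
Lemma~\ref{lem:generic} applies. Otherwise the blocks are the edges of a multigraph
in which each vertex meets exactly one edge of each color $i=1,\dots,k$. Each edge
imposes one linear equation. Passing to a component, we may assume that the graph
is connected. As in Lemma~\ref{lem:generic}, we fix disjoint closed sets
$K_1,\dots,K_N$ and must show that the condition $Z_\pi\cap\prod_aF(K_a)=\emptyset$
is dense.

\smallskip
\noindent\emph{Step 1: an orientation.}
By the Gomory--Hu theorem \cite{GH}, there is a tree on the vertex set such that
deleting any tree edge $ab$ splits the vertices into a minimum cut between $a$ and
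$b$ in the graph. Number the vertices so that $1$ is a leaf of this tree and $2$ is
its neighbor. The minimum cut between them has $k$ edges. By Menger's theorem, they
are joined by $k$ edge-disjoint paths, which we orient from $2$ to $1$. These paths
use all edges at $1$ and $2$. The remaining edges form a graph with even degrees,
and we orient them along Euler circuits. Now all edges at $1$ enter it, all edges
at $2$ leave it, and exactly $n$ edges enter each other vertex.

\smallskip
\noindent\emph{Step 2: elimination of the vertices $a\ge3$.}
Restrict each $y_a$, $a\ge3$, to an affine $n$-plane $P_a\subset\R^k$. For given
$y_2$, the edges not incident to $1$ impose $n(N-2)$ linear equations on the
$n(N-2)$ coordinates of $y_3,\dots,y_N$.

This square system is nonsingular when each $P_a$ is the coordinate plane spanned by
the colors of the edges entering $a$. Indeed, if $y_2=0$, then the tail of every
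edge has coordinate zero in the color of that edge, and the equations force
$y_3=\dots=y_N=0$. Reversing the orientation, we get the same statement with the
roles of $1$ and $2$ interchanged. Hence, for arbitrary planes $P_a$, the
determinants of the two systems for the planes $A_aP_a$ are nonzero polynomials in
the entries of the $k\times k$ matrices $A_3,\dots,A_N$.

Suppose that both systems are nonsingular. The edges at $1$ determine $y_1$ from the
other points, and similarly for $y_2$. So the affine space
$Z_\pi\cap(\R^k\times\R^k\times P_3\times\dots\times P_N)$ projects bijectively onto
each of the first two factors. On this space we have $y_1=T(y_2)$ for an affine
automorphism $T$ of $\R^k$. If $N=2$, then $T$ is the identity.

\smallskip
\noindent\emph{Step 3: the perturbation.}
By (D4), we may assume that each $F(K_a)$, $a\ge3$, lies in a finite union of
$n$-planes. Replace $F$ on $K_a$ by $A_aF$, with $A_a$ near the identity, so that
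both systems are nonsingular for each of the finitely many choices of planes. We
obtain finitely many automorphisms $T$, and it remains to achieve
\begin{equation}
F(K_1)\cap T(F(K_2))=\emptyset
\label{eq:disjoint}
\end{equation}
for all of them.

For each $T$, condition \eqref{eq:disjoint} is open in $C(K_1\cup K_2;\R^k)$. It is
also dense. Indeed, by the Tietze theorem and Theorem~\ref{thm:embed}, the map equal
to $F$ on $K_1$ and to $T\circ F$ on $K_2$ can be approximated by an injective map
$e$. We then replace $F$ by $e$ on $K_1$ and by $T^{-1}\circ e$ on $K_2$. Hence all
the conditions \eqref{eq:disjoint} hold after an arbitrarily small change. Finally,
the small changes made on $\bigcup_aK_a$ extend to $X$ by the Tietze theorem.
\end{proof}

\begin{remark}
On these spaces, Theorems~\ref{thm:borel} and~\ref{thm:exceptional} give $2n$
continuous features such that every continuous function is a sum
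$\sum_iu_i\circ f_i$, while a generic continuous function has no such
representation with Borel $u_i$.
\end{remark}

\subsection{Kolmogorov's formula outside a countable set}

The cube does not satisfy the hypothesis of Theorem~\ref{thm:exceptional}. Here we
can save one term at the price of a countable set of inputs, and we can keep the
additive form of the features.

\begin{theorem}[Kolmogorov's formula with $2n$ terms]
\label{thm:cube}
For every $n\ge2$ there are functions $\varphi_{pq}\in C^\infty(\R)$ and a countable
set $Q\subset\R^n$ with the following property. For every $g:\R^n\to\R$ there are
functions $u_q:\R\to\R$ such that
\[
g(x)=\sum_{q=1}^{2n}u_q\Bigl(\sum_{p=1}^n\varphi_{pq}(x_p)\Bigr),
\qquad x\in\R^n\setminus Q.
\]
\end{theorem}

\begin{proof}
Let $\Gamma=\R\times\{1,\dots,n\}$. By the multijet transversality theorem
\cite[Chapter~II, Theorem~4.13]{GG}, there is a smooth map
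$\varphi:\Gamma\to\R^{2n}$ such that, for every $S\ge1$, the map
\[
\Phi_S(\gamma_1,\dots,\gamma_S)=(\varphi(\gamma_1),\dots,\varphi(\gamma_S)),
\]
defined on tuples of distinct points, is transverse to every rational linear
subspace of $(\R^{2n})^S$. Put $\varphi_{pq}(t)=\varphi_q(t,p)$ and
$f_q(x)=\sum_p\varphi_{pq}(x_p)$. Call the $n$ points $(x_p,p)\in\Gamma$ the
\emph{entries} of $x\in\R^n$.

Let $\mu$ be a cycle for $f_1,\dots,f_{2n}$, and let $\gamma_1,\dots,\gamma_S$ be
the distinct entries of its atoms. For an atom $x$, let $e_x\in\{0,1\}^S$ be the
indicator vector of its entries. Let $V_q\subset\R^S$ be the span of the vectors
$e_x-e_{x'}$ for which $f_q(x)=f_q(x')$. Then $\Phi_S(\gamma_1,\dots,\gamma_S)$ lies
in the rational subspace
\[
Z=\Bigl\{(t_{jq}):\ \sum_{j=1}^Sv_jt_{jq}=0\ \text{ for all }q\text{ and all }v\in V_q\Bigr\},
\]
which has codimension $\sum_q\dim V_q$. We show that this codimension equals $S$.

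Choose a basis of each $V_q$. By transversality, the rows
$(v_j\varphi_q'(\gamma_j))_{j\le S}$, taken over all $q$ and all basis vectors $v$
of $V_q$, are linearly independent. Expand a nonzero maximal minor of this matrix
along the groups of rows that belong to the different $q$. We obtain pairwise
disjoint sets $T_q\subset\{1,\dots,S\}$ with $|T_q|=\dim V_q$ such that the
projection $V_q\to\R^{T_q}$ is injective.

Call an atom \emph{$q$-marked} if one of its entries has its index in $T_q$. Two
distinct unmarked atoms cannot have the same value of $f_q$, since $e_x-e_{x'}$
would be a nonzero vector of $V_q$ vanishing on $T_q$. The masses of $\mu$ on each
level set of $f_q$ sum to zero. Hence the $q$-marked atoms carry at least half of
$\|\mu\|$. Summing over $q$, as in Kolmogorov's argument, we get
\[
n\|\mu\|\le\sum_x|\mu(\{x\})|\cdot\#\{q:x\text{ is $q$-marked}\}\le n\|\mu\|.
\]
The second inequality holds because $x$ has $n$ entries and the sets $T_q$ are
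disjoint. Equality forces the sets $T_q$ to cover $\{1,\dots,S\}$. Thus $Z$ has
codimension $S$.

By transversality, $\Phi_S^{-1}(Z)$ is then discrete, and so countable. There are
countably many choices of $S$ and $Z$. Therefore the atoms of all cycles form a
countable set $Q$. Lemma~\ref{lem:linear}, with $X_0=\R^n\setminus Q$ and $D=\R$,
completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:borel}, applied to the cube, shows that the outer functions in
Theorem~\ref{thm:cube} cannot always be chosen Borel, even for continuous $g$ and
even if $Q$ is replaced by a larger countable set depending on $g$.
\end{remark}

\section{Discussion and Outlook}

The results above locate the assumption on which the optimality of the number
$2n+1$ rests. It is neither the continuity nor the boundedness of the outer
functions. Our lower bound uses only that the compositions $u_i\circ f_i$ have the
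Baire property on one compact subset of $X$. In dimension at least two, a network
of the form \eqref{eq:rep} with fixed continuous features and Borel activations
therefore needs as many features for exact representation as one with continuous
activations. On a product with $M\ge2$, it needs all the $2M+1$ additive features
used in \cite{Ism26}. Once the Borel assumption is dropped, the problem becomes one
of linear independence and general position, and for weighted schemes the least
number falls to $n+1$.

For unweighted schemes with arbitrary outer functions we have not determined the
least number of terms. We do not claim that $2n$ is minimal in
Theorems~\ref{thm:exceptional} and~\ref{thm:cube}, and we do not know whether some
choice of $2n$ continuous features on the cube makes the exceptional set empty. By
Theorem~\ref{thm:borel}, any such choice would require non-Borel outer functions for
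a generic continuous target.

\end{document}
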